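# On the Learnability of Information Structures: Sequential Teams and Games without a Revealing Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information structure of a sequential decision problem specifies which variables act on which. Altabaa and Yang (2024) bounded the sample complexity of reinforcement learning through a set of variables separating past from future, provided that the unknown kernels satisfy a revealing condition. We study when the structure *by itself* makes learning possible. We define a graph quantity, the *lock number* $\kappa$, and prove that every structure requires $2^{\Omega(\kappa)}$ episodes. Conversely, suppose that boundedly many hidden variables are alive at any time and that each has at least eight values. Then every system with that structure can be learned from polynomially many episodes, with an exponent controlled by $\kappa$ and no assumption on the kernels. For structures that repeat in time, a simple graphical criterion decides whether the sample complexity is polynomial or exponential in the horizon. Neither bound depends on what the agents know when they act.

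## 1 Introduction

An *information structure* lists, for each event in a sequential system, the earlier events on which it depends directly. Control theory has classified decision problems in these terms since Witsenhausen (1971) and Ho and Chu (1972). Altabaa and Yang (2024) brought this viewpoint to reinforcement learning through partially-observable sequential teams (POSTs) and games (POSGs). Their aim was to read statistical hardness off the graph.

Their bound is polynomial in the size of a separator between past and future. It also requires that the separator be recoverable from a few future observations. This *revealing condition* concerns the unknown kernels and cannot be checked on the graph. Without it, the separator does not determine hardness. A latent MDP with eight contexts and a POMDP with eight states both have small separators, yet their sample complexities are respectively polynomial and exponential in the horizon.

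We identify the feature of the graph that accounts for this difference. Our contributions are: **1)** a graph quantity that gives a lower bound for every information structure; **2)** a converse for all structures of bounded hidden width, with arbitrary kernels; and **3)** a polynomial-versus-exponential classification of time-invariant structures.

### 1.1 Overview of contributions and technical challenges

**The obstruction.** A *lock* is a connected piece of the graph along which hidden variables can share a parity check. Its hidden vertices may branch only as much as their alphabets allow. If $\kappa$ actions reach a lock along disjoint paths, a combination of length $\kappa$ can be concealed in it (Theorem 1).

**The converse.** Our main result, Theorem 2, shows that in bounded hidden width there is no other obstruction. Structures with small lock number can still be complicated. They may contain contexts on several time scales, hidden Markov chains that last the whole episode, and confounded components that receive every action. Their hidden variables need not be identifiable.

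**Technical challenges.** We must certify a model on a policy that has never been run, without inverting any emission matrix. A small lock number lets us cut time into stretches in which actions reach only short-lived parts of the hidden graph, once a few contexts are fixed. An algebraic identity then replaces most of the new policy by segments of old ones. We repeat this inside the remaining segments, and a potential bounds the depth of the recursion independently of the horizon.

### 1.2 Related Work

**Learning under partial observations.** General POMDPs require exponentially many episodes (Krishnamurthy et al., 2016). Revealing and well-conditioning assumptions restore polynomial bounds (Liu et al., 2022; Huang et al., 2023; Altabaa and Yang, 2024). Our learner uses likelihood confidence sets, as these works do, but needs neither assumption.

**Latent MDPs.** The closest result is that of Kwon et al. (2024): an MDP with one hidden context of bounded size, fixed for the episode, is polynomially learnable. Two of our ingredients come from that paper. One is exploration by concatenating segments of earlier policies. The other is induction on the number of contexts, of which Lemma C.1 is an algebraic form. Their theorem concerns one graph, whereas ours covers all graphs of bounded hidden width.

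**Causal graphs.** Confounded components (Tian and Pearl, 2002) govern the bounds of Acharya et al. (2018) and Zhang and Bareinboim (2020). Those bounds are exponential in the size of a component, so they do not explain even the latent MDP. Parity constructions like our lower bound are familiar from non-identifiability proofs (Shpitser and Pearl, 2006).

**Other tools.** We use the coverability argument of Xie et al. (2023) and the barycentric spanners of Awerbuch and Kleinberg (2008). Our decomposition of time is modelled on factorization forests (Simon, 1990). Everything needed is proved below.

### 1.3 Notation

We write $[T]=\{1,\dots,T\}$ and $(a,b]=\{a+1,\dots,b\}$. For a set $F$ of variables, $\mathbb X_F$ is the product of their alphabets. An edge $u\to v$ has tail $u$ and head $v$. Paths and components ignore directions unless called directed. Products of vectors and inequalities between them are coordinatewise.

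## 2 Partially-Observable Sequential Teams

We use the model of Altabaa and Yang (2024). There are variables $X_1,\dots,X_T$, with $T\ge2$ and finite alphabets $\mathbb X_t$ of size at least 2. Each is an *action*, an *observed* variable or a *hidden* variable. Actions and observed variables are *visible*. Observed and hidden variables are *system variables*. Each variable has an information set $\mathcal I_t\subseteq[t-1]$, which for an action contains only visible variables. These data form the *structure*, and the learner knows them.

A *model* $\theta$ gives each system variable a kernel from $\mathbb X_{\mathcal I_t}$ to $\mathbb X_t$. Kernels at different times are unrelated. A deterministic policy gives each action a map $\mathbb X_{\mathcal I_t}\to\mathbb X_t$, and a *policy* is a distribution over deterministic policies.

A visible trajectory $x$ has probability $\pi(x)\bar P_\theta(x)$. Here $\pi(x)$ is the probability that the policy's choices along $x$ agree with $x$, and $\bar P_\theta(x)$ is the probability of the observations when the actions of $x$ are executed. Put
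$$d_\pi(\theta,\theta')=\tfrac12\sum_x\pi(x)\,|\bar P_\theta(x)-\bar P_{\theta'}(x)|,\qquad d=\max_\pi d_\pi .$$

In each episode the learner runs a policy and sees $x$. Let $N(\varepsilon)$ be the least number of episodes that suffices to find an $\varepsilon$-optimal policy with probability $2/3$, for every known reward $R(x)\in[0,1]$ and every model.

The graph $\mathcal G^\dagger$ has an edge $s\to t$ whenever $t$ is a system variable and $s\in\mathcal I_t$. An edge is *hidden* if its tail is hidden. We delete hidden variables without observed descendants, since they have no visible effect.

**Definition 1 (Frontier).** The frontier $F_t$ is the set of variables $s\le t$ that have a child later than $t$. The *state size* and *hidden width* are
$$r=\max_t|\mathbb X_{F_{t-1}\cup\{t\}}|,\qquad w=\max\{1,\ \max_t\#\{\text{hidden variables in }F_t\}\}.$$

The frontier separates past from future. It plays the role of the information-structural state of Altabaa and Yang, although it need not be a minimal separator.

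## 3 The Lock Number of an Information Structure

### 3.1 Locks

**Definition 2 (Lock number).** A *lock* is a nonempty connected subgraph of $\mathcal G^\dagger$ on system variables such that

1. all its edges are hidden, and
2. each of its hidden vertices $v$ has out-degree between $1$ and $\log_2|\mathbb X_v|$ in the subgraph.

The *lock number* $\kappa$ is the largest number of vertex-disjoint directed paths in $\mathcal G^\dagger$ that start at actions and end in one lock.

The lower bound on out-degrees is easy to arrange. While some hidden vertex has out-degree zero, add one of its outgoing edges together with the head of that edge. We call this *completing* the subgraph.

### 3.2 Examples of Information Structures and their Lock Number

**MDPs and latent MDPs.** Without hidden variables a lock is a single vertex, so $\kappa\le1$. With one hidden context of size $M_0$ a lock is a star, so $\kappa\le\log_2M_0$.

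**POMDPs.** With $H$ steps, the chain of states followed by the last observation is a lock, so $\kappa\ge H-1$.

**Active sensing.** Let a hidden chain with at least four states evolve autonomously, and let each observation depend on the current state and action. The chain with its observations is a lock. Thus $\kappa=H$, although no action affects a hidden variable.

**Nested and staggered contexts.** Let each transition of an MDP read two hidden contexts of size $M_0\ge4$, which are redrawn independently at prescribed times. If one is redrawn whenever the other is, then $\kappa\le(\log_2M_0)^2$, however many redraws occur. If they are redrawn alternately, $n$ times in all, then successive contexts share a child and $\kappa\ge n$. The two structures have the same $r$ and $w$.

## 4 Characterizing the Sample Complexity via the Lock Number

**Theorem 1 (Lower bound).** *Every structure whose smallest alphabet has size $q$ satisfies $N(1/5)\ge\frac23q^\kappa-1$.*

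The proof is given in Appendix A.

**Theorem 2 (Upper bound).** *Suppose each hidden alphabet has at least 8 values. Let $M$ be the smaller of $4^{\kappa+2}$ and the largest hidden alphabet size, with $M=8$ if nothing is hidden. For $\varepsilon,\delta\in(0,1)$ and every true model $\theta^\circ$, Algorithm 1 returns $\hat\theta$ with $d(\hat\theta,\theta^\circ)\le\varepsilon$ with probability at least $1-\delta$. It uses at most*
$$(Tr/\varepsilon)^{\gamma}\log(2/\delta)\ \text{ episodes},\qquad \gamma=\big((\kappa+1)M\big)^{Cw^5},$$
*where $C$ is an absolute constant.*

The proof is given in Appendix C. An optimal policy of $\hat\theta$ is $2\varepsilon$-optimal, for any reward. Smaller hidden alphabets can be padded to size 8, with $\kappa$ and $r$ computed afterwards.

For fixed $w$, the exponent $\gamma$ is polynomial in $\kappa$ when hidden alphabets are bounded, and is $2^{O(\kappa+1)}$ in general. The latter growth is unavoidable. Latent MDPs with $S$ states, $A$ actions and $M_0$ contexts have $\kappa\le\log_2M_0$ and require $\Omega((SA/M_0)^{M_0})$ episodes (Kwon et al., 2021, Theorem 3.1).

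Combining the two theorems gives the following.

**Corollary 3.** *Consider a family of structures with bounded $w$, hidden alphabet sizes between 8 and a constant, and $r\le T^{O(1)}$. Then*
$$\kappa-1\ \le\ \log_2\big(N(1/5)+1\big)\ \le\ (\kappa+2)^{O(1)}\log T .$$
*The family is polynomially learnable if $\kappa$ is bounded. It is quasi-polynomially learnable if and only if $\kappa$ is polylogarithmic in $T$.*

For the usual model classes the answer is sharper. Call a structure *time-invariant* if it consists of $c_0$ static variables followed by $H$ copies of a slice of $c$ variables. The parents of a system variable in a slice are static, in the same slice or in the preceding slice, in a fixed pattern. Let $\mathcal G_\infty$ be the two-sided infinite sequence of slices, without the static variables. We may assume that each of its hidden variables has an observed descendant. A *hidden component* is a component of the graph formed by its system variables and hidden edges.

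**Theorem 4 (Dichotomy).** *Consider a time-invariant structure whose hidden alphabets have at least 8 values.*

1. *If $\mathcal G_\infty$ has a directed path from an action to an infinite hidden component, then $N(1/5)=2^{\Omega(H)}$.*
2. *Otherwise $N(\varepsilon)$ is polynomial in $H$, $1/\varepsilon$ and the largest alphabet size. The exponent depends only on $c_0$, $c$ and the alphabet sizes of the static hidden variables.*

The proof is given in Appendix D.

The quantities $\kappa$, $r$ and $w$ do not involve the information sets of the actions. The classification is therefore the same for one agent with perfect recall and for a team whose members see almost nothing.

## 5 Constructing the Exploration Policies

### 5.1 Decomposing time

Let $I=(a,b]$ be nonempty. Its *contexts* $Z_I$ are the hidden variables of $F_a\cap F_b$ with at most $M$ values. The graph $\Gamma_I$ has as vertices the system variables in $I$ and the hidden variables of $F_a\setminus Z_I$. Its edges are the hidden edges with head in $I$ and tail outside $Z_I$. A component is *long* if it contains a hidden variable of $F_a$ and a hidden variable of $F_b$, possibly the same one. Define the *level*
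$$\varphi(I)=(w+1)|Z_I|+\#\{\text{long components of }\Gamma_I\}\le w(w+1).$$
Passing to a subinterval cannot lower the level (Lemma B.1).

Given an interval $J$, repeatedly cut off the shortest initial part of level $\varphi(J)$, for as long as possible. This gives *epochs* $E_1,\dots,E_\ell$ and a remainder. The remainder is empty or has higher level than $J$. So does each epoch with its last element removed. Let $\Lambda_J$ be the union of the long components of $\Gamma_J$.

**Lemma 5.** *One can mark at most $6w(\kappa+1)$ epochs of $J$, including the first and last, so that no directed path from an action to $\Lambda_J$ lies strictly between two consecutive marked epochs.*

The proof is given in Appendix B. Fix such a marking for every $J$, and put
$$m=2M^w,\qquad D=w(w+1)+1,\qquad L=\big(72w(\kappa+1)M^w\big)^D .$$

A *plan* is a partition of $[T]$ into intervals, each *live* or *blind*, together with the refinements that produced it. The plan of depth 0 is one live interval.

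A *refinement* acts on each live interval $J$ with at least two elements. It *keeps* all marked epochs of $J$, and at most $2m-2$ further epochs between any two consecutive marked ones. It then replaces $J$ by the following intervals, omitting empty ones:

- the maximal runs of epochs not kept, called *gaps*, which are blind;
- the last element of each kept epoch, the rest of that epoch, and the remainder, which are live.

Other intervals are unchanged.

Each $J$ yields at most $72w(\kappa+1)M^w$ intervals. Plans of depth at most $D$ therefore have at most $L$ intervals, and plans of smaller depth have at most $(2T)^L$ refinements. At depth $i$, a live interval with two or more elements has level at least $i$. Hence all live intervals at depth $D$ are singletons.

### 5.2 Replaying policies

Fix the environment $\theta^*$. The *replay* $\rho|I$ of a policy $\rho$ on $I=(a,b]$ is sampled as follows. Draw a deterministic policy from $\rho$ and run it in an auxiliary episode. In its rules for the actions in $I$, freeze the variables up to time $a$ at their auxiliary values. The resulting rules read only variables in $I$ and respect the information sets.

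Given policies $\pi_1,\dots,\pi_K$, we define policies $\rho_k^P$ for each plan $P$. At depth 0, $\rho_k^P=\pi_k$. If $Q$ refines $P$, then $\rho_k^Q$ draws rules independently on the intervals of $Q$. On a new gap $I$ it uses
$$\psi_{k,I}^P=\frac1K\sum_{l<k}\rho_l^P|I+\Big(1-\frac{k-1}K\Big)\,\mathrm{Unif},$$
where $\mathrm{Unif}$ plays uniformly random actions. On every other interval it uses $\rho_k^P|I$. Replaying on an interval of $P$ changes nothing, so a blind interval retains its policy in later refinements.

For $P$ of depth $D$, let $\beta_k^P$ be $\rho_k^P$ with uniform actions on the live singletons. Let $\beta_k$ be the uniform mixture of these policies. It depends only on $\pi_1,\dots,\pi_{k-1}$ and the environment. By induction on depth, one episode of $\beta_k$ costs at most $(L+1)^D$ episodes, including the auxiliary ones.

**Proposition 6.** *Let $K=\lceil(6Tr/\varepsilon)^{(8L)^D}\rceil$. Let $\pi_1,\dots,\pi_K$ be any policies, and let $\theta^*,\theta_1,\dots,\theta_K$ have strictly positive kernels. If $d_{\beta_k}(\theta_k,\theta^*)\le K^{-2}$ for all $k$, then*
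$$\frac1K\sum_{k}d_{\pi_k}(\theta_k,\theta^*)\le\frac\varepsilon3 .$$

The proof is given in Appendix C.

### 5.3 The algorithm

Let $h=\lceil(K/\delta)^{10}\rceil$. Let $\Theta$ be the set of models whose kernel entries are positive multiples of $1/h$, and put $\zeta=\log(4K|\Theta|/\delta)$.

> **Algorithm 1.** For $k=1,\dots,K$:
>
> 1. Collect $\lceil3K^4\zeta\rceil$ independent episodes of $\beta_k$.
> 2. Let $V_k$ contain those $\theta\in\Theta$ for which $\sum\log\bar P_\theta(x)$ over these episodes is within $\zeta$ of its maximum.
> 3. Choose $\pi_k$ to maximize $\max_{\theta,\theta'\in V_k}d_\pi(\theta,\theta')$.
>
> Return any member of a set $V_k$ of smallest $d$-diameter.

## 6 Extension to the Game Setting

A POSG divides the actions among players and gives each player a reward in $[0,1]$.

**Corollary 7.** *Under the conditions of Theorem 2, with probability at least $1-\delta$, every Nash or coarse correlated equilibrium of $\hat\theta$ is a $2\varepsilon$-approximate equilibrium of the same kind in the true game.*

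*Proof.* The equilibrium and each unilateral deviation are policies. Their values in the two models therefore differ by at most $\varepsilon$, for every player. ∎

## 7 Conclusion

In bounded hidden width, the size of the separating state sets the base of the sample complexity bound and the lock number controls its exponent. Assumptions on the kernels are needed when many actions can reach one lock, and can be dropped when few can.

Our result is statistical, and Algorithm 1 is not computationally efficient. The exponent is far from optimized, and Corollary 3 does not locate the exact threshold for polynomial learnability. We also leave open whether the dependence on $w$ can be removed, and whether the frontier can be replaced by a minimal separator.

## A Proof of Theorem 1

Assume $\kappa\ge1$. Take a lock $\mathcal T$ and $\kappa$ disjoint paths, each cut at its first vertex in $\mathcal T$. Map the alphabet of each starting action onto $[q]$, and let $a(x)\in[q]^\kappa$ collect the resulting values. Interior vertices of the paths copy these values. All other system variables outside $\mathcal T$ are constant.

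For a secret $\omega\in[q]^\kappa$, define the kernels in $\mathcal T$ as follows. Let $\xi_v$ be a fresh fair bit if $v$ ends the $i$-th path and receives a value other than $\omega_i$. Otherwise let $\xi_v=0$. Each edge of $\mathcal T$ carries a bit stored in its tail, which the degree bound permits. Let $b_v$ be the sum modulo 2 of $\xi_v$ and the bits entering $v$. An observed vertex takes the value $b_v$. A hidden vertex draws its outgoing bits uniformly, subject to their sum being $b_v$.

Fix the actions and a nonempty set $U$ of observed vertices of $\mathcal T$. We compute $\mathbb E(-1)^{\sum_{v\in U}b_v}$ by averaging over the hidden vertices in decreasing order. Throughout, the exponent is $\sum_{v\in U}\xi_v$ plus the bits on edges from unprocessed vertices into $U$. At a hidden vertex $v$ there are three cases.

- If all its outgoing edges enter $U$, their bits sum to $b_v$, and we add $v$ to $U$.
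- If none do, nothing changes.
- Otherwise the average is zero.

By connectedness, the expectation vanishes unless $U$ grows to all of $\mathcal T$. This happens exactly when $U$ starts with all observed vertices, and the expectation is then $\mathbb E(-1)^{\sum_v\xi_v}=\mathbf 1\{a=\omega\}$. Fourier inversion gives
$$\bar P_\omega(x)=\bar P_0(x)\big(1+\mathbf 1\{a(x)=\omega\}\chi(x)\big).$$
Here $\chi=\pm1$ is the parity of the observed vertices of $\mathcal T$, and in model 0 those vertices are independent fair bits.

Take $R=(1+\chi)/2$. The value of $\pi$ in model $\omega$ is $\frac12+\mathbb E_0^\pi[R\,\mathbf 1\{a=\omega\}]$. Playing $\omega$ open-loop has value 1. The expectations sum to $\frac12$ over $\omega$, so a policy is $\frac15$-optimal for at most one secret.

A transcript that never tries $\omega$ has the same probability in models $\omega$ and 0. In $N$ episodes a learner tries at most $N$ secrets, and its output suits at most one more. Its success probability, averaged over $\omega$, is therefore at most $(N+1)/q^\kappa$. ∎

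## B Proofs of Section 5.1

For $I=(s,t]\subseteq J$, call a vertex of $\Gamma_J$ *early* if it is at most $s$. Call it *late* if it exceeds $t$ or is a hidden variable of $F_t$.

**Lemma B.1.** *We have $\varphi(I)\ge\varphi(J)$. If equality holds, then:*

1. *$Z_I=Z_J$;*
2. *every path in $\Gamma_J$ from an early to a late vertex meets a long component of $\Gamma_I$;*
3. *each long component of $\Gamma_J$ contains exactly one long component of $\Gamma_I$, and $\Gamma_I$ has no others.*

*Proof.* Clearly $Z_J\subseteq Z_I$. Strict inclusion gives $\varphi(I)>\varphi(J)$, because there are at most $w$ long components. So suppose $Z_I=Z_J$, which makes $\Gamma_I$ a subgraph of $\Gamma_J$.

On a path from an early to a late vertex, let $v$ be the first late vertex, and let $u$ be the last early vertex not after $v$. An edge with head at most $s$ has two early ends, and an edge with head beyond $t$ has two late ends. The edges between $u$ and $v$ therefore belong to $\Gamma_I$. Whether or not $u=v$, it follows that $u$ is a hidden variable of $F_s$ and $v$ is a hidden variable of $F_t$. This proves 2.

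Each long component of $\Gamma_J$ contains such a path, and hence a long component of $\Gamma_I$. Counting gives the inequality, and gives 3 when equality holds. ∎

**Proof of Lemma 5.** A directed path from an action to $\Lambda_J$ inside $E_2\cup\dots\cup E_{\ell-1}$ spans a run of consecutive epochs. For intervals on a line, the least number of points meeting all of them equals the largest number of disjoint ones. It thus suffices to exclude $4w(\kappa+1)$ paths with disjoint runs.

Suppose they exist. At least $4(\kappa+1)$ of them end in one long component $\mathcal C$. Taking every fourth, we obtain $\kappa+1$ disjoint paths whose endpoints lie in epochs at least four apart. The *window* of an endpoint $v\in E_j$ is $E_{j-1}\cup E_j\cup E_{j+1}$. Any two windows are separated by a whole epoch.

Write $J=(a,b]$. Fix a simple path in $\mathcal C$ from a hidden variable of $F_a$ to one of $F_b$, and call it the *spine*. By Lemma B.1, for every $j$ it meets the unique long component $\mathcal C_j$ of $\Gamma_{E_j}$ inside $\mathcal C$.

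We claim that each endpoint $v\in E_j$ is joined to the spine by edges with heads in its window. Follow any path in $\mathcal C$ from $v$ to the spine. If it uses an edge with head outside the window, stop just before the first such edge. We have then reached a vertex that is early for $E_{j-1}$ or late for $E_{j+1}$. By Lemma B.1 we have met $\mathcal C_{j-1}$ or $\mathcal C_{j+1}$, and can continue inside that component to the spine. This proves the claim. Call a shortest such connection a *rib*. It is simple and meets the spine only at its end.

Consider a hidden vertex $u$ in the union of the spine and the ribs.

- Suppose $|\mathbb X_u|\le M$. Then $u$ has children in at most one window, since otherwise it would be a context of an epoch between two windows, and hence of $J$. Its out-degree is thus at most $3\le\log_2|\mathbb X_u|$.
- Suppose $|\mathbb X_u|>M$. Then $M=4^{\kappa+2}$, and the out-degree is at most $2+2(\kappa+1)\le\log_2|\mathbb X_u|$.

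Completing the union gives a lock reached by $\kappa+1$ disjoint paths, a contradiction. ∎

## C Proofs of Proposition 6 and Theorem 2

### C.1 An algebraic identity

Let $g(i,j)$, for $a\le i<j\le b$, be strictly positive vectors with at most $m$ coordinates, where $b-a\le T$. A *chain* $\mathbf c$ with $k$ links is a sequence $a=i_0<\dots<i_k=b$. Put $g(\mathbf c)=\prod_lg(i_{l-1},i_l)$ and $G(i,j)=\prod_{t=i}^{j-1}g(t,t+1)$.

**Lemma C.1.** *$G(a,b)$ is a sum of nonnegative vectors $\tau$, each a sum of terms $\alpha\,g(\mathbf c)$ with $\alpha$ real, such that:*

1. *each chain has at most $2m-1$ links;*
2. *each term of $\tau$ satisfies $|\alpha|\,g(\mathbf c)\le G(a,b)$ on the support of $\tau$;*
3. *there are at most $(2T)^m$ terms in all.*

*Proof.* We use induction on $m$. The case $a=b$ is trivial. Otherwise put $\lambda_{a+1}=1$, and let $\lambda_{t+1}$ be the largest scalar for which
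$$f_t=\lambda_t\,g(a,t)g(t,t+1)-\lambda_{t+1}\,g(a,t+1)$$
is nonnegative. Then $f_t$ has a zero coordinate, and inductively $0<\lambda_tg(a,t)\le G(a,t)$. Telescoping gives
$$G(a,b)=\lambda_b\,g(a,b)+\sum_{t=a+1}^{b-1}f_t\,G(t+1,b).$$

The first summand is one of the vectors $\tau$. If $m=1$, all $f_t$ vanish. Otherwise, for each nonzero $f_t$, decompose $G(t+1,b)$ inductively on the support of $f_t$, and multiply each resulting vector by $f_t$. The products are nonnegative and vanish off that support.

Expanding $f_t$ doubles the number of terms and adds at most two links. Both of its terms are at most $G(a,t+1)$ in absolute value, which gives 2. The number of terms is at most $1+2(T-1)(2T)^{m-1}\le(2T)^m$. ∎

### C.2 Replacing gaps by earlier policies

Let $S_t$ be the value of the frontier $F_t$. For $I=(a,b]$ and a value $y$ of its visible variables, define a matrix $A^\theta_I(y)$. Its $[\sigma,\sigma']$ entry is the probability of seeing the observations in $y$ and ending with $S_b=\sigma'$, when starting from $S_a=\sigma$ and executing the actions in $y$. For any partition into intervals, $\bar P_\theta(x)=\prod_IA_I^\theta(x_I)$. A superscript $*$ refers to $\theta^*$, and $X_I$ denotes the visible part of an episode in $I$.

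Conditioning on the drawn policy and the history up to $a$, and then dropping the indicator of $S_a=\sigma$, gives
$$\Pr{}^\rho_*(S_a=\sigma,\ X_I=y,\ S_b=\sigma')\le(\rho|I)(y)\,A^*_I(y)[\sigma,\sigma'].\tag{1}$$

A system variable of $I$ is *uncontrolled* if no directed path reaches it from an action in $I$. The *record* $u_I(y)$ is the restriction of $y$ to variables that are uncontrolled or belong to $F_b$.

Fix a plan $P$ of depth less than $D$ and a round $k$. Write $\rho=\rho_k^P$ and $\theta=\theta_k$. For $\vartheta\in\{\theta,\theta^*\}$ put
$$B_I^\vartheta(u)=\sum_{y:\,u_I(y)=u}\psi^P_{k,I}(y)\,A_I^\vartheta(y).$$
For a refinement $Q$, let $C_I^\vartheta=B_I^\vartheta(u_I(x_I))$ on its new gaps, and $C_I^\vartheta=A_I^\vartheta(x_I)$ on its other intervals. Define
$$\Phi_Q(x)=\prod_{I\in Q}C_I^*-\prod_{I\in Q}C_I^\theta,\qquad \Pi_Q=\prod_{I=(a,b]\in Q}C_I^*[S_a,S_b]>0 .$$

**Lemma C.2.** $\displaystyle d_\rho(\theta,\theta^*)\le\mathbb E^\rho_*\min\Big\{1,\ (2T)^L\max_Q\frac{|\Phi_Q|}{\Pi_Q}\Big\}.$

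*Proof.* Fix $x$. Let $z$ be a joint value of the contexts of all intervals being refined. Let $G(\vartheta,z)$ and $G_Q(\vartheta,z)$ be the parts of $\bar P_\vartheta(x)$ and $\prod_IC_I^\vartheta$ in which these contexts equal $z$. Thus $G_Q$ is the product of all kernels and the weights $\psi$ of the new gaps, summed over the other hidden variables and the unrecorded visible variables of those gaps.

*Step 1: factorization.* Consider one refined interval $J$. Call a hidden vertex of $\Gamma_J$ *short* if it is outside $\Lambda_J$. Kernels of $J\cap\Lambda_J$ involve no short variable. The hidden variables in the other kernels of $J$ are short or belong to $Z_J$.

By Lemma 5, each vertex of $\Lambda_J$ in a gap is uncontrolled there, and so are its parents in the gap. An unrecorded visible variable also has no child after the gap. Hence it occurs only in the gap's weight $\psi$ and in the gap's kernels outside $\Lambda_J$.

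By Lemma B.1, no component of $\Gamma_{E_i}$ outside $\Lambda_J$ is long. Call such a component *left* if it contains a hidden variable of the initial frontier of $E_i$, and *right* otherwise. A short variable of the initial frontier then lies in a left component, and one of the final frontier lies in a right component.

For consecutive kept epochs $E_i$ and $E_j$, collect the following factors:

- the kernels of $E_i$ in its right components;
- the kernels outside $\Lambda_J$ in the gap between them, if there is one, with its weight $\psi$;
- the kernels of $E_j$ in its left components.

By the preceding two paragraphs, the short and unrecorded variables in this collection occur nowhere else. In particular, none is a context of another interval. Summing them out gives a positive number $g(i,j)(\vartheta,z_J)$, where $z_J$ is the value of $Z_J$. This number depends on $Q$ only through $i$ and $j$.

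The factors in no collection are the same for every choice of kept epochs. Summing out their remaining hidden variables gives a positive vector $W$ with
$$G_Q=W\prod_J\ \prod_{i,j\text{ consecutive kept}}g(i,j),\qquad G=W\prod_J\prod_ig(i,i+1).$$

*Step 2: decomposition.* The pair $(\vartheta,z_J)$ takes at most $m$ values. Apply Lemma C.1 between every two consecutive marked epochs, and multiply the results. There are at most $L/m$ such pairs, and a choice of one chain for each is a refinement. We obtain $G=\sum\tau$ with $\tau\ge0$, where each $\tau$ is a sum of terms $\alpha G_Q$ satisfying $|\alpha|G_Q\le G$ on the support of $\tau$. There are at most $(2T)^L$ terms in all.

*Step 3: positivity.* We have $\bar P_*(x)-\bar P_\theta(x)=\sum_\tau[\tau]$, where
$$[\tau]=\sum_z\big(\tau(\theta^*,z)-\tau(\theta,z)\big)=\sum_{\text{terms of }\tau}\alpha\,\Phi_Q(x).$$
Put $\Delta(z)=(2T)^L\max_Q|\Phi_Q(x)|/G_Q(\theta^*,z)$.

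Suppose $\tau(\theta^*,z)>0$ for some $z$ with $\Delta(z)<1$. Each term of $\tau$ then satisfies $|\alpha\Phi_Q|\le(2T)^{-L}G(\theta^*,z)\Delta(z)$. Together, these $\tau$ contribute at most $\sum_{z:\Delta(z)<1}G(\theta^*,z)\Delta(z)$.

For every other $\tau$, nonnegativity gives $[\tau]\le\sum_{z:\Delta(z)\ge1}\tau(\theta^*,z)$. Therefore
$$\big(\bar P_*(x)-\bar P_\theta(x)\big)_+\le\sum_zG(\theta^*,z)\min\{1,\Delta(z)\}.$$
Multiply by $\rho(x)$ and sum over $x$. The left side becomes $d_\rho(\theta,\theta^*)$. The right side becomes an expectation over an episode, in which $G_Q(\theta^*,z)\ge\Pi_Q$. ∎

### C.3 One refinement

Put $e(P)=K^{-1}\sum_kd_{\rho_k^P}(\theta_k,\theta^*)$.

**Lemma C.3.** *Let $0<\eta\le\frac12$ and $K\ge n:=\lceil4T^2r^4/\eta\rceil$. Then*
$$e(P)\le\eta+(Tr/\eta)^{6L}\max_{Q\text{ refining }P}e(Q).$$

*Proof.* Let $X$ be an episode of $\rho_k^P$ in $\theta^*$. We exclude two bad events for each interval $I=(a,b]$.

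*Light summaries.* The *summary* of $I$ is $(S_a,u_I(X_I),S_b)$. Let $\nu_I(\sigma,u)$ be the probability, starting from $\sigma$, that the uncontrolled observed variables of $I$ agree with $u$. It does not depend on the policy. Whatever happened up to time $a$, the summary $(\sigma,u,\sigma')$ has conditional probability at most $\nu_I(\sigma,u)$. The rest of $u$ is determined by $\sigma'$, so $\nu_I$ sums to at most $r^2$ over all possible summaries.

Call a summary *light* in round $k$ if $B_I^*(u)[\sigma,\sigma']<\nu_I(\sigma,u)/n$. Let $\mu_l$ be its probability in round $l$. By (1), lightness implies $\sum_{l<k}\mu_l<K\nu_I/n$. Apply this to the last round in which the summary is light. Its total probability over light rounds is at most $(K/n+1)\nu_I\le2K\nu_I/n$. Averaged over $k$, the summary of $I$ is therefore light with probability at most $2r^2/n$.

*Unspanned operators.* Associate with $X$ the vector
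$$\mathbf e_{(S_a,S_b)}\otimes\frac{\big(A_I^{\theta_k}(X_I),\,A_I^*(X_I)\big)}{A_I^*(X_I)[S_a,S_b]},$$
where $\mathbf e$ denotes a standard basis vector. Its dimension is at most $2r^4$. Draw $n$ independent copies of $X$, separately for each $I$, and call them *donors*.

Among the $n+1$ vectors, choose a basis of their span with maximal volume, breaking ties uniformly. By Cramer's rule, every vector is a combination of this basis with coefficients in $[-1,1]$. By symmetry, the vector of $X$ is in the basis with probability at most $2r^4/n$. Outside this event, the normalized pair of matrices of $X$ is a combination, with coefficients in $[-1,1]$, of those of donors with the same $(S_a,S_b)$.

Call the outcome *good* if neither bad event occurs for any interval. Averaged over $k$, it fails to be good with probability at most $4T^2r^4/n\le\eta$.

*Change of measure.* Fix $k$ and $Q$. The ratio $\Phi_Q/\Pi_Q$ is linear in the normalized pair of each interval. On a good outcome, expand it over donors on all intervals other than the new gaps. Its absolute value is then at most the sum of the corresponding absolute ratios, over choices of donors whose frontier values agree with each other and with the gap summaries at every cut.

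Take expectations, summing over the at most $r^L$ frontier values at the cuts.

- On a donor interval there are $n$ choices. By (1), the probability of the donor's data, divided by its normalizing entry, is at most $(\rho_k^P|I)(y_I)$.
- The joint probability of the gap summaries is at most $\prod_I\nu_I$. Since they are not light, each $\nu_I$ divided by its normalizing entry is at most $n$.

Let $y$ collect the visible values outside the new gaps, and let $u$ collect the records of those gaps. Then
$$\mathbb E\Big[\mathbf 1_{\rm good}\frac{|\Phi_Q|}{\Pi_Q}\Big]\le(nr)^L\sum_{y,u}\ \prod_{I\text{ not a new gap}}(\rho_k^P|I)(y_I)\ |\Phi_Q(y,u)|\le2(nr)^L\,d_{\rho_k^Q}(\theta_k,\theta^*).$$
The last step expands the matrices $B_I$ and uses the triangle inequality.

Now apply Lemma C.2, replace the maximum by a sum over the at most $(2T)^L$ refinements, and average over $k$. The resulting coefficient is $2(4T^2nr)^L\le(Tr/\eta)^{6L}$. ∎

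### C.4 Proof of Proposition 6

Put $v_0=6Tr/\varepsilon$ and $v_{i+1}=v_i^{8L}$, so that $K=\lceil v_D\rceil$. If the conclusion fails, the plan of depth 0 has $e>2Tr/v_0$.

Suppose a plan $P$ of depth $i<D$ has $e(P)>2Tr/v_i$. Apply Lemma C.3 with $\eta=Tr/v_i$, which is allowed because $n\le v_i^6\le K$. Some refinement has
$$e(Q)>Tr\,v_i^{-6L-1}\ge2Tr/v_{i+1}.$$
We thus reach a plan $P$ of depth $D$ and a round $k$ with $d_{\rho_k^P}(\theta_k,\theta^*)>1/K$.

At most $L$ actions are live, and each has at most $r$ values. Hence $\rho_k^P(x)\le r^L\beta_k^P(x)$ for all $x$. There are at most $(2T)^{LD}$ plans of depth $D$, and $r^L(2T)^{LD}\le K$. It follows that $d_{\beta_k}(\theta_k,\theta^*)>K^{-2}$, a contradiction. ∎

### C.5 Proof of Theorem 2

A model has at most $Tr$ kernel entries, so $\log|\Theta|\le Tr\log h$. The algorithm therefore uses at most
$$K\lceil3K^4\zeta\rceil(L+1)^D\le K^7\log(K/\delta)$$
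episodes. Since $(8L)^D\le((\kappa+1)M)^{O(w^5)}$, this has the stated form.

Replace each kernel entry $p$ of $\theta^\circ$ by $(\lfloor p(h-r)\rfloor+1)/h$, and add the missing mass to one entry in each row. This gives $\theta^*\in\Theta$ with all entries at least $(1-r/h)p$. The two models can be coupled to agree on an episode with probability at least $1-Tr/h$. They then agree on the entire run with probability at least $1-\delta/2$. Moreover $d(\theta^*,\theta^\circ)\le Tr/h\le\varepsilon/3$. It suffices to analyze the run in $\theta^*$.

Conditionally on earlier rounds, the samples of round $k$ are independent episodes of $\beta_k$. Let $Y_\theta$ be their likelihood ratio of $\theta$ to $\theta^*$. Markov's inequality gives $\Pr(Y_\theta>e^\zeta)\le e^{-\zeta}$.

If $d_{\beta_k}(\theta,\theta^*)>K^{-2}$, the Hellinger affinity of one sample is at most $(1-K^{-4})^{1/2}$. Hence
$$\Pr(Y_\theta\ge e^{-\zeta})\le e^{\zeta/2}\,\mathbb E\sqrt{Y_\theta}\le e^{-\zeta}.$$
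By a union bound, with probability at least $1-\delta/2$, each $V_k$ contains $\theta^*$ and contains only models with $d_{\beta_k}(\theta,\theta^*)\le K^{-2}$.

On this event, the triangle inequality gives $\theta_k\in V_k$ with $d_{\pi_k}(\theta_k,\theta^*)\ge\frac12\operatorname{diam}V_k$. Proposition 6 holds for arbitrary sequences, so it applies to the realized ones. Some $V_k$ therefore has diameter at most $2\varepsilon/3$, and $d(\hat\theta,\theta^\circ)\le\varepsilon$. ∎

## D Proof of Theorem 4

A hidden component containing two copies of one slice variable is invariant under the shift between them. Thus a finite component has at most $c$ vertices, and an infinite component is invariant under a shift by some $p\ge1$ slices.

**Part 1.** Let a directed path from an action end at $v$ in an infinite component $\mathcal C$. By shift invariance, there is a constant $b$ that bounds three quantities: the length of this path, the distance in $\mathcal C$ between vertices at most $p$ slices apart, and the distance from a hidden variable to its nearest observed descendant.

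Take translates $v_1,\dots,v_k$ of $v$, spaced by a fixed multiple of $p$ greater than $2b$, and more than $2b$ slices from both ends of the horizon. We can take $k=\Omega(H)$. Joining successive $p$-translates and removing cycles gives a simple path from $v_1$ to $v_k$ that stays within $b$ slices of that range.

This path visits the slice of every $v_i$. So $v_i$ is joined to it by a shortest path of length at most $b$, and these connections are disjoint. Their union with the long path has out-degrees at most 3. None of its hidden vertices is deleted, because each has an observed descendant within the horizon. Completing the union gives a lock reached by $k$ disjoint translates of the directed path. Theorem 1 applies.

**Part 2.** Deleting the static vertices of a lock leaves at most $1+\sum_z\log_2|\mathbb X_z|$ connected pieces, where $z$ ranges over the static hidden variables. Each piece lies in one hidden component. A directed path from a non-static action can end only in a piece inside a finite component, and such a piece has at most $c$ vertices. At most $c_0$ disjoint paths start at static actions. Hence
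$$\kappa\le c_0+c\Big(1+\sum_z\log_2|\mathbb X_z|\Big).$$
Finally, $w\le c_0+2c$, and $r$ is at most the largest alphabet size raised to the power $c_0+2c$. Theorem 2 applies, with $M\le4^{\kappa+2}$. ∎
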